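# SIGN ROUNDING OF THE QUARTIC ISING RELAXATION: A SHARP THRESHOLD GOVERNED BY THE LOVÁSZ NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many Ising solvers minimize the sum of the Ising energy and a quartic double-well attractor, and then report the signs of the result. The difference-of-convex solver DOCH is a recent example. Its analysis requires the attractor parameter $\alpha$ to exceed $\alpha_0=\lambda_{\max}(-\mathbf J)$, while its experiments also allow smaller values. We ask whether the rounding step loses information: can two different local minimizers produce the same spins?

We determine exactly when this can happen. Rounding is injective on local minimizers for all models if and only if $\alpha/\alpha_0\geqslant 1/6$. For models whose interaction graph maps homomorphically to a graph $G$, the sharp threshold is
$$\eta_*(G)=\frac{\max\{\theta-6,0\}}{6(\theta-1)},$$
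where $\theta$ is the Lovász number of the complement of $G$. On a fixed graph, rounding is injective for all couplings, all external fields and all $\alpha>0$ if and only if $\theta\leqslant6$. In particular, an $n$-spin model on a planar graph or a cubic lattice has at most $2^n$ local minimizers, however strong or frustrated its couplings are.

Above the threshold, every local minimizer is nondegenerate. When $\alpha>\alpha_0/6$, it can be reconstructed from its signs by a convex program. When $\alpha\geqslant\alpha_0/2$, it attracts DOCH at a linear rate.

## 1 INTRODUCTION

Continuous solvers for combinatorial problems search one space and report their answer in another. For the Ising model, the objective is
$$\mathcal E(\boldsymbol s)=-\tfrac12\boldsymbol s^\top\mathbf J\boldsymbol s-\boldsymbol h^\top\boldsymbol s,\qquad \boldsymbol s\in\{-1,1\}^n,$$
where $\mathbf J$ is symmetric with zero diagonal. Coherent Ising machines (Yamamura et al., 2024), bistable gradient networks (McGraw & Menzinger, 2002) and DOCH (Anonymous, 2027) all work with the Hamiltonian
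$$\mathcal H(\boldsymbol x)=\frac\beta4\sum_{i=1}^n x_i^4-\frac\alpha2\|\boldsymbol x\|^2+\mathcal E(\boldsymbol x),\qquad \boldsymbol x\in\mathbb R^n. \tag{1}$$
They seek a local minimizer $\boldsymbol x$ and return $\operatorname{sign}(\boldsymbol x)$. We consider the double-well regime $\alpha,\beta>0$.

It is tempting to identify a local minimizer with its spin vector, and at weak coupling this is justified. MacKay & Sepulchre (1995) continue the equilibria of uncoupled bistable units to couplings that are small in the sup norm. Liu et al. (2020) prove that, for fixed $\mathbf J$, zero field and sufficiently large $\alpha$, every orthant holds exactly one local minimizer. Liu & Xiao (2026) give an explicit large-$\alpha$ analysis with external fields. Banerjee et al. (2026) obtain a correspondence with spin vectors for a different relaxation, in which a box constraint forces the minimizers into corners.

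Solvers operate far from weak coupling. For dense random $\pm1$ couplings, sup-norm continuation needs $\alpha$ of order $n$. Anonymous (2027) instead tunes $\alpha=\eta\alpha_0$ with $\eta\in(0,2]$, which is of order at most $\sqrt n$. That work bounds the number of critical points by $3^n$, and Yamamura et al. (2024) count them for random couplings by the replica method. Neither addresses whether the signs identify a minimizer.

The closest uniqueness arguments come from other settings. A cubic polynomial has at most one isolated local minimizer (Qi & Teo, 2003), and the region where its Hessian is positive semidefinite is convex (Ahmadi & Zhang, 2022). Dvijotham et al. (2015) use a convex domain of convexity for power-flow energies. We borrow this idea in Section 3.2. Our main theorem uses a direct comparison of two Hessians and needs no convex region joining the two points.

Our contributions are the following.

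1. **Injectivity.** If $\alpha\geqslant\eta_*(G)\alpha_0$, distinct local minimizers have distinct signs (Theorem 3.2). The couplings may have any signs and the field is arbitrary.
2. **Sharpness.** The value $\eta_*(G)$ is optimal for every $G$, even at zero field (Theorem 4.3). The graphs on which injectivity never fails are exactly those with $\theta\leqslant6$ (Theorem 4.2).
3. **Consequences for solvers.** At local minimizers, the extra hypotheses used by Anonymous (2027) to obtain linear convergence can be dropped (Corollary 3.3). A convex program inverts the rounding step (Proposition 3.4).

**Table 1:** Conditions under which each orthant contains at most one local minimizer of (1).

| Source | Models | Condition | Sharp |
|---|---|---|---|
| Liu et al. (2020) | zero field | $\alpha$ sufficiently large | no |
| **Present work** | all | $\alpha\geqslant\alpha_0/6$ | yes |
| **Present work** | $k$-colourable, $k\geqslant7$ | $\alpha\geqslant\frac{k-6}{6(k-1)}\alpha_0$ | yes |
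| **Present work** | $\theta\leqslant6$ | every $\alpha>0$ | yes, in $\theta$ |

## 2 CONTINUOUS RELAXATION

This section fixes notation and bounds the Hessian at a local minimizer. The proof is in Appendix A.

Rescaling $\boldsymbol x$ and $\boldsymbol h$ does not affect signs, so we set $\beta=1$. With $\mathbf A=\mathbf J+\alpha\mathbf I$, $\mathbf X=\operatorname{diag}(\boldsymbol x)$, and powers of vectors taken componentwise,
$$\nabla\mathcal H(\boldsymbol x)=\boldsymbol x^3-\mathbf A\boldsymbol x-\boldsymbol h,\qquad \nabla^2\mathcal H(\boldsymbol x)=3\mathbf X^2-\mathbf A .$$
A local minimizer is *nondegenerate* if its Hessian is positive definite.

Let $G$ be a finite simple graph with at least one edge. A symmetric matrix is *supported on $G$* if it vanishes on the diagonal and on all non-edges. More generally, $\mathbf J$ is *of type $G$* if there is a map $\pi$ from the spins to the vertices of $G$ such that $\pi(i)\pi(j)$ is an edge whenever $J_{ij}\neq0$. Thus type $K_k$ means that the interaction graph is $k$-colourable.

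We write $\theta=\theta(G)$ for the Lovász number of the complement of $G$. It lies between the clique number and the chromatic number of $G$. We use two classical facts.

- **(L1)** $\theta$ is the maximum of $1+\lambda_{\max}(\mathbf W)/|\lambda_{\min}(\mathbf W)|$ over nonzero $\mathbf W$ supported on $G$ (Lovász, 1979).
- **(L2)** There are unit vectors $\boldsymbol c_a$, one for each vertex, with $\boldsymbol c_a^\top\boldsymbol c_b=-1/(\theta-1)$ on every edge $ab$ (Karger et al., 1998).

For $c\geqslant1$, define
$$\eta_c(G)=\frac{\max\{\theta-c,0\}}{c(\theta-1)}<\frac1c,\qquad \eta_*(G)=\eta_6(G).$$
The next result turns a lower bound on the Hessian into an upper bound.

**Proposition 2.1.** *Let $\mathbf J$ be of type $G$, and suppose $\nabla^2\mathcal H(\boldsymbol x)\succeq\mathbf 0$. Then $3x_i^2\geqslant\alpha$ for all $i$, and for every $c\geqslant1$,*
$$\nabla^2\mathcal H(\boldsymbol x)\preceq 3c\,\mathbf X^2-c\big(\alpha-\eta_c(G)\alpha_0\big)\mathbf I. \tag{2}$$

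In particular, a local minimizer has no zero coordinate, so its rounding is well defined.

## 3 ROUNDING ANALYSIS

We now show that the signs determine the minimizer. The proofs for this section are in Appendix B.

Call a point $\boldsymbol x$ *admissible* if it has no zero coordinate and
$$\mathbf 0\preceq\nabla^2\mathcal H(\boldsymbol x)\preceq18\,\mathbf X^2. \tag{3}$$
The central estimate says that $\nabla\mathcal H$ is strictly monotone on the admissible points of each orthant. It assumes nothing about the segment between the two points.

**Proposition 3.1.** *Let $\boldsymbol x,\boldsymbol y$ be admissible, and set $\rho_i=2x_iy_i/(x_i^2+y_i^2)$. Then*
$$\big(\nabla\mathcal H(\boldsymbol x)-\nabla\mathcal H(\boldsymbol y)\big)^\top(\boldsymbol x-\boldsymbol y)\;\geqslant\;\sum_{i=1}^n\frac{7+25\rho_i}{11+25\rho_i^2}\cdot\frac{(x_i-y_i)^6}{2(x_i^2+y_i^2)}. \tag{4}$$
*Consequently, two distinct admissible critical points satisfy $-7\leqslant x_i/y_i\leqslant-1/7$ for some $i$.*

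Proposition 2.1 with $c=6$ supplies admissibility and leads to the main theorem.

**Theorem 3.2.** *Let $\mathbf J$ be of type $G$, let $\boldsymbol h$ be arbitrary, and let $\alpha>0$.*

1. *If $\alpha\geqslant\eta_*(G)\alpha_0$, each orthant contains at most one critical point with positive semidefinite Hessian. Hence $\operatorname{sign}$ is injective on local minimizers, and there are at most $2^n$ of them.*
2. *If $\alpha>\eta_*(G)\alpha_0$, every local minimizer is nondegenerate.*

*Both conclusions hold for every model when $\alpha\geqslant\alpha_0/6$, and for every $\alpha>0$ when $\theta(G)\leqslant6$.*

The bound $2^n$ is attained at $\mathbf J=\mathbf 0$, $\boldsymbol h=\mathbf 0$. The theorem also covers parameters at which the weak-coupling picture is false. If $\boldsymbol h=\mathbf 0$ and $\alpha<\alpha_0$, then $\mathbf A\boldsymbol u=\lambda\boldsymbol u$ for some $\boldsymbol u\neq\mathbf 0$ and $\lambda<0$. Every critical point satisfies $\boldsymbol u^\top\boldsymbol x^3=\lambda\boldsymbol u^\top\boldsymbol x$, so an open orthant that agrees with the signs of $\boldsymbol u$ contains no critical point.

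### 3.1 DOCH Fixed Points

With a field included, the DOCH map is $\mathcal T(\boldsymbol x)=(\mathbf A\boldsymbol x+\boldsymbol h)^{1/3}$. Its fixed points are the critical points of $\mathcal H$. At a fixed point without zero coordinates,
$$\nabla\mathcal T(\boldsymbol x)=\mathbf I-(3\mathbf X^2)^{-1}\nabla^2\mathcal H(\boldsymbol x). \tag{5}$$
Condition (3) therefore says that the spectrum of this Jacobian lies in $[-5,1]$.

**Corollary 3.3.**

1. *For any $\mathbf J$, $\boldsymbol h$ and $\alpha$, each open orthant contains at most one fixed point at which $\nabla\mathcal T$ has spectral radius at most one.*
2. *If $\alpha\geqslant\alpha_0/2$, this spectral radius is less than one at every local minimizer. DOCH converges to the minimizer linearly from all nearby points.*

Proposition 4.6 of Anonymous (2027) gives a linear rate for $\alpha>\alpha_0$, assuming nonzero coordinates and $\|\nabla\mathcal T\|_2<1$. Part 2 gives the rate at every local minimizer, without these assumptions and on a larger range of $\alpha$.

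### 3.2 Convex Reconstruction

Since the signs determine the minimizer, one may ask how to recover it. Suppose $\alpha>\alpha_0/6$, choose $\gamma\in(\alpha_0,6\alpha)$, and put
$$\mathbf B=\mathbf J+\gamma\mathbf I\succ\mathbf 0,\qquad\psi(t)=t^3+(\gamma-\alpha)t .$$
Fix a spin vector $\boldsymbol s$. On the half-line $I_i=\{t:s_it\geqslant\sqrt{\alpha/3}\}$ we have $\psi'\geqslant\gamma$. Let $\phi_i$ be the inverse of $\psi|_{I_i}$, and let $\Phi_i$ be an antiderivative of $\phi_i$. Consider
$$\min_{\boldsymbol p}\ \tfrac12(\boldsymbol p-\boldsymbol h)^\top\mathbf B^{-1}(\boldsymbol p-\boldsymbol h)-\sum_i\Phi_i(p_i)\quad\text{subject to}\quad p_i\in\psi(I_i),\ \ \operatorname{diag}\big(\phi_i'(p_i)\big)\preceq\mathbf B^{-1}. \tag{6}$$
For $\gamma=\alpha$, the objective is the dual, in the sense of Toland (1979), of the difference-of-convex program behind DOCH.

**Proposition 3.4.** *The feasible set of (6) is convex, and the objective is strictly convex on it. If $\boldsymbol x^*$ is a local minimizer of $\mathcal H$ with signs $\boldsymbol s$, then (6) has a unique solution $\boldsymbol p^*$, and $x_i^*=\phi_i(p_i^*)$.*

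## 4 SHARPNESS ANALYSIS

We next show that the threshold cannot be lowered. The proofs for this section are in Appendix C.

Both constructions split a degenerate point into two nearby minimizers. The criterion is the usual one for a cusp bifurcation, specialized to (1). Its constant $18$ is the same as in (3), which is why the bounds match.

**Proposition 4.1.** *Let $\alpha\geqslant0$ and $\boldsymbol m\in(0,\infty)^n$. Suppose $\mathbf K=\nabla^2\mathcal H(\boldsymbol m)$ is positive semidefinite, with kernel spanned by $\boldsymbol v\neq\mathbf 0$. Set $r_i=m_iv_i^2$, and suppose that some $\boldsymbol z$ satisfies*
$$\mathbf K\boldsymbol z=\boldsymbol r,\qquad18\,\boldsymbol r^\top\boldsymbol z<\sum_iv_i^4. \tag{7}$$
*Then, for a suitable field $\boldsymbol h$, the positive orthant contains two nondegenerate local minimizers of $\mathcal H$.*

Applying this to a nearly extremal matrix in (L1) classifies the graphs on which rounding is always injective.

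**Theorem 4.2.** *The map $\operatorname{sign}$ is injective on local minimizers for every $\mathbf J$ supported on $G$, every $\boldsymbol h$ and every $\alpha>0$ if and only if $\theta(G)\leqslant6$.*

Since $\theta(K_n)=n$, the smallest model in which two local minimizers share their signs has exactly seven spins. For $\theta>6$, the next result locates the threshold.

**Theorem 4.3.** *Let $0<\eta<\eta_*(G)$. There is a nonzero $\mathbf J$ of type $G$ such that, with $\boldsymbol h=\mathbf 0$ and $\alpha=\eta\alpha_0$, the positive orthant contains two nondegenerate local minimizers.*

Disjoint copies of this model place exponentially many local minimizers in one orthant. Moreover, $\eta_*(K_k)\to1/6$ as $k\to\infty$, so the universal constant $1/6$ is optimal.

## 5 AN EIGHT-SPIN EXAMPLE

Failure of injectivity can be checked by hand. Divide eight spins into two groups of four. Set $J_{ij}=-25$ for distinct spins in the same group and $J_{ij}=-111/4$ across groups. Take $\alpha=\beta=1$ and $h_i=693$.

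If the amplitudes equal $a$ on one group and $b$ on the other, stationarity reads
$$a^3+74a+111b=693=b^3+74b+111a .$$
Both $(a,b)=(4,3)$ and $(3,4)$ are solutions. At the first, the Hessian has eigenvalues $22$ and $1$, each of multiplicity three, on the vectors that sum to zero within each group. On vectors that are constant within groups, it acts as
$$\begin{pmatrix}122&111\\111&101\end{pmatrix},$$
which has determinant $1$ and is positive definite. The second solution is symmetric to the first. Both are nondegenerate local minimizers, and both round to $(1,\dots,1)$.

## 6 CONCLUSION

We found the exact worst-case range in which the spins returned by the quartic relaxation identify the local minimizer that produced them. The range depends on the interaction graph only through its Lovász number. It contains the whole difference-of-convex regime, extends to one sixth of that regime's threshold, and covers every $\alpha>0$ when $\theta\leqslant6$.

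These results concern the continuous landscape and do not bound the Ising energy of the rounded vector. The thresholds are sharp over classes of models, so an individual instance may remain injective below them. The convex reconstruction is proved only for $\alpha>\alpha_0/6$.

## APPENDIX

Appendix A proves the Hessian bound. Appendix B proves injectivity and its consequences. Appendix C contains the matching constructions.

## A HESSIAN BOUND

### A.1 Proof of Proposition 2.1

**Statement:** If $\nabla^2\mathcal H(\boldsymbol x)\succeq\mathbf 0$, then $3x_i^2\geqslant\alpha$ for all $i$, and (2) holds.

*Proof.* Write $\nabla^2\mathcal H(\boldsymbol x)=\mathbf D-\mathbf J$ with $\mathbf D=3\mathbf X^2-\alpha\mathbf I$. Since $\mathbf J$ has zero diagonal, $\mathbf D\succeq\mathbf 0$. This is the first claim.

Let $Z_{ij}=\boldsymbol c_{\pi(i)}^\top\boldsymbol c_{\pi(j)}$, with the vectors of (L2). The entrywise product of the positive semidefinite matrices $\mathbf D-\mathbf J$ and $\mathbf Z$ is $\mathbf D+\mathbf J/(\theta-1)$. It is positive semidefinite by the Schur product theorem. Together with the definition of $\alpha_0$, this gives
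$$-\mathbf J\preceq(\theta-1)\mathbf D,\qquad-\mathbf J\preceq\alpha_0\mathbf I .$$
If $\theta\leqslant c$, use the first bound alone. Otherwise, average the two with weights $\frac{c-1}{\theta-1}$ and $\frac{\theta-c}{\theta-1}$. In both cases,
$$-\mathbf J\preceq(c-1)\mathbf D+c\,\eta_c(G)\alpha_0\mathbf I .$$
Adding $\mathbf D$ to both sides yields (2). □

## B ROUNDING ANALYSIS

We begin with the matrix inequality on which injectivity rests.

**Lemma B.1.** *Let $\mathbf P$ be symmetric, and let $\boldsymbol\Delta$ be diagonal with entries in $[-1,1]$. Suppose that, for both choices of sign,*
$$\mathbf P\pm\boldsymbol\Delta\succeq\mathbf 0,\qquad6\mathbf I-\mathbf P\pm5\boldsymbol\Delta\succeq\mathbf 0 .$$
*Then $\mathbf P\succeq6\boldsymbol\Delta^2(36\mathbf I-25\boldsymbol\Delta^2)^{-1}$.*

*Proof.* Suppose $\mathbf Q\pm\mathbf R\succeq\mathbf 0$. Evaluating $\mathbf Q+\mathbf R$ at $\boldsymbol u-\boldsymbol w$ and $\mathbf Q-\mathbf R$ at $\boldsymbol u+\boldsymbol w$, and adding, gives
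$$2\boldsymbol u^\top\mathbf R\boldsymbol w\leqslant\boldsymbol u^\top\mathbf Q\boldsymbol u+\boldsymbol w^\top\mathbf Q\boldsymbol w .$$
Apply this to each hypothesis. For all $\boldsymbol u,\boldsymbol w,\boldsymbol z$,
$$2\boldsymbol u^\top\boldsymbol\Delta\boldsymbol w\leqslant\boldsymbol u^\top\mathbf P\boldsymbol u+\boldsymbol w^\top\mathbf P\boldsymbol w,$$
$$10\boldsymbol w^\top\boldsymbol\Delta\boldsymbol z\leqslant6\|\boldsymbol w\|^2-\boldsymbol w^\top\mathbf P\boldsymbol w+6\|\boldsymbol z\|^2-\boldsymbol z^\top\mathbf P\boldsymbol z .$$
The first hypothesis implies $\mathbf P\succeq\mathbf 0$, so the last term can be dropped. Adding the two inequalities,
$$\boldsymbol u^\top\mathbf P\boldsymbol u\geqslant2\boldsymbol u^\top\boldsymbol\Delta\boldsymbol w+10\boldsymbol w^\top\boldsymbol\Delta\boldsymbol z-6\|\boldsymbol w\|^2-6\|\boldsymbol z\|^2 .$$
With $\boldsymbol z=\frac56\boldsymbol\Delta\boldsymbol w$, the right side becomes
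$$2\boldsymbol u^\top\boldsymbol\Delta\boldsymbol w-\tfrac16\boldsymbol w^\top(36\mathbf I-25\boldsymbol\Delta^2)\boldsymbol w .$$
The choice $\boldsymbol w=6(36\mathbf I-25\boldsymbol\Delta^2)^{-1}\boldsymbol\Delta\boldsymbol u$ gives the claim. □

### B.1 Proof of Proposition 3.1

**Statement:** Admissible points satisfy (4). Distinct admissible critical points have $x_i/y_i\in[-7,-1/7]$ for some $i$.

*Proof.* Let $\mathbf S$ and $\boldsymbol\Delta$ be diagonal, with entries
$$S_i=\tfrac32(x_i^2+y_i^2),\qquad\Delta_i=\frac{x_i^2-y_i^2}{x_i^2+y_i^2},$$
and put $\mathbf P=\mathbf I-\mathbf S^{-1/2}\mathbf A\mathbf S^{-1/2}$. Then $3x_i^2=S_i(1+\Delta_i)$ and $3y_i^2=S_i(1-\Delta_i)$. After multiplication by $\mathbf S^{-1/2}$ on both sides, condition (3) at $\boldsymbol x$ and at $\boldsymbol y$ reads
$$\mathbf 0\preceq\mathbf P\pm\boldsymbol\Delta\preceq6(\mathbf I\pm\boldsymbol\Delta).$$
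These are the hypotheses of Lemma B.1. Since $\Delta_i^2=1-\rho_i^2$, the lemma gives
$$\mathbf S-\mathbf A\succeq\operatorname{diag}\left(S_i\,\frac{6(1-\rho_i^2)}{11+25\rho_i^2}\right). \tag{8}$$

Let $\boldsymbol d=\boldsymbol x-\boldsymbol y$. We have $x_i^2+x_iy_i+y_i^2=S_i-\frac12d_i^2$ and $\frac12d_i^2=\frac13S_i(1-\rho_i)$. Hence the left side of (4) equals
$$\boldsymbol d^\top(\mathbf S-\mathbf A)\boldsymbol d-\tfrac13\sum_iS_i(1-\rho_i)d_i^2 .$$
By (8), this is at least
$$\sum_iS_id_i^2\left[\frac{6(1-\rho_i^2)}{11+25\rho_i^2}-\frac{1-\rho_i}3\right]=\sum_iS_id_i^2\,\frac{(1-\rho_i)^2(7+25\rho_i)}{3(11+25\rho_i^2)} .$$
Substituting $\frac13S_i(1-\rho_i)^2=d_i^4/\big(2(x_i^2+y_i^2)\big)$ proves (4).

For distinct critical points, the left side of (4) is zero and $\boldsymbol d\neq\mathbf 0$. Thus $7+25\rho_i\leqslant0$ for some $i$. With $t=x_i/y_i$, this says $7t^2+50t+7\leqslant0$, that is, $t\in[-7,-1/7]$. □

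### B.2 Proof of Theorem 3.2

**Statement:** If $\alpha\geqslant\eta_*(G)\alpha_0$, critical points with positive semidefinite Hessian have distinct signs. If the inequality is strict, all local minimizers are nondegenerate.

*Proof.* By Proposition 2.1 with $c=6$, every point with positive semidefinite Hessian is admissible. Part 1 now follows from Proposition 3.1.

For part 2, let $\boldsymbol x$ be a local minimizer with Hessian $\mathbf K$. By (2), $\mathbf K\prec18\mathbf X^2$. Since $\boldsymbol x$ is critical,
$$\mathcal H(\boldsymbol x+\boldsymbol d)-\mathcal H(\boldsymbol x)=\tfrac12\boldsymbol d^\top\mathbf K\boldsymbol d+\sum_ix_id_i^3+\tfrac14\sum_id_i^4 .$$
Suppose $\mathbf K\boldsymbol v=\mathbf 0$ with $\boldsymbol v\neq\mathbf 0$. Take $\boldsymbol d=t\boldsymbol v+t^2\boldsymbol z$, where $z_i=-v_i^2/(6x_i)$. The difference becomes
$$t^3\sum_ix_iv_i^3+t^4\Big(\tfrac12\boldsymbol z^\top\mathbf K\boldsymbol z-\tfrac14\sum_iv_i^4\Big)+O(t^5).$$
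The coefficient of $t^4$ is negative, because
$$\tfrac12\boldsymbol z^\top\mathbf K\boldsymbol z<9\sum_ix_i^2z_i^2=\tfrac14\sum_iv_i^4 .$$
Choose the sign of $t$ so that the cubic term is nonpositive. The difference is then negative for all small $|t|>0$, which contradicts local minimality.

The final assertions follow from $\eta_*(G)<1/6$, and from $\eta_*(G)=0$ when $\theta\leqslant6$. □

### B.3 Proof of Corollary 3.3

**Statement:** Fixed points whose Jacobian has spectral radius at most one have distinct signs. For $\alpha\geqslant\alpha_0/2$, every local minimizer is linearly attracting.

*Proof.* By (5), at a fixed point without zero coordinates,
$$\mathbf X\,\nabla\mathcal T(\boldsymbol x)\,\mathbf X^{-1}=\mathbf I-\tfrac13\mathbf X^{-1}\nabla^2\mathcal H(\boldsymbol x)\mathbf X^{-1}, \tag{9}$$
and this matrix is symmetric. Its spectral radius is at most one exactly when $\mathbf 0\preceq\nabla^2\mathcal H(\boldsymbol x)\preceq6\mathbf X^2$. Such a point is admissible, so Proposition 3.1 proves part 1.

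Now let $\alpha\geqslant\alpha_0/2$, and let $\boldsymbol x$ be a local minimizer. Theorem 3.2 and Proposition 2.1 with $c=2$ give $\mathbf 0\prec\nabla^2\mathcal H(\boldsymbol x)\prec6\mathbf X^2$. Hence (9) has spectral norm less than one. The map $\mathcal T$ is continuously differentiable near $\boldsymbol x$, so it is a contraction on a small ball around $\boldsymbol x$ in the norm $\boldsymbol z\mapsto\|\mathbf X\boldsymbol z\|$. □

### B.4 Proof of Proposition 3.4

**Statement:** Problem (6) is strictly convex, and its solution recovers the local minimizer with signs $\boldsymbol s$ whenever there is one.

*Proof.* Put $\kappa=\gamma-\alpha<5\alpha$. For $t\in I_i$ we have $15t^2\geqslant5\alpha$, so differentiating the inverse function gives
$$\phi_i'(\psi(t))=\frac1{3t^2+\kappa}>0,\qquad\phi_i'''(\psi(t))=\frac{6(15t^2-\kappa)}{(3t^2+\kappa)^5}>0 .$$
Thus each $\phi_i'$ is strictly convex, and the feasible set is convex.

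Let $\mathcal D$ denote the objective. Its Hessian is $\mathbf B^{-1}-\operatorname{diag}(\phi_i'(p_i))$. Along a segment between distinct feasible points, the second derivative of $\mathcal D$ is strictly concave and is nonnegative at both ends. It is therefore positive in between, so $\mathcal D$ is strictly convex on the feasible set.

Let $\boldsymbol x^*$ be a local minimizer with signs $\boldsymbol s$. By Proposition 2.1, $x_i^*\in I_i$. Set $p_i^*=\psi(x_i^*)$. The condition $\nabla^2\mathcal H(\boldsymbol x^*)\succeq\mathbf 0$ reads $\operatorname{diag}(\psi'(x_i^*))\succeq\mathbf B$, and inverting both sides shows that $\boldsymbol p^*$ is feasible. Finally,
$$\nabla\mathcal D(\boldsymbol p^*)=\mathbf B^{-1}(\boldsymbol p^*-\boldsymbol h)-\boldsymbol x^*=\mathbf B^{-1}\nabla\mathcal H(\boldsymbol x^*)=\mathbf 0 .$$
Hence $\boldsymbol p^*$ is the unique solution. □

## C SHARPNESS ANALYSIS

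### C.1 Proof of Proposition 4.1

**Statement:** Under (7), some field produces two nondegenerate local minimizers in the positive orthant.

*Proof.* For small $\epsilon>0$, define two distinct positive vectors by
$$x_i^\pm=\sqrt{m_i^2-\epsilon^2v_i^2/3}\ \pm\ \epsilon v_i .$$
Then $(x_i^+)^3-(x_i^-)^3=6\epsilon m_i^2v_i$, and so
$$\nabla\mathcal H(\boldsymbol x^+)-\nabla\mathcal H(\boldsymbol x^-)=2\epsilon\mathbf K\boldsymbol v=\mathbf 0 .$$
The field $\boldsymbol h=(\boldsymbol x^+)^3-\mathbf A\boldsymbol x^+$ therefore makes both points critical. Their Hessians are
$$\mathbf K\pm6\epsilon\operatorname{diag}(m_iv_i)+2\epsilon^2\operatorname{diag}(v_i^2)+O(\epsilon^3).$$
The $n-1$ positive eigenvalues of $\mathbf K$ stay positive for small $\epsilon$. The zero eigenvalue is simple. Its first-order correction vanishes, since $\boldsymbol v^\top\boldsymbol r=\boldsymbol v^\top\mathbf K\boldsymbol z=0$. By the second-order perturbation formula, this eigenvalue equals
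$$\frac{\epsilon^2}{\|\boldsymbol v\|^2}\Big(2\sum_iv_i^4-36\,\boldsymbol r^\top\mathbf K^\dagger\boldsymbol r\Big)+O(\epsilon^3),$$
where $\mathbf K^\dagger$ is the pseudoinverse. As $\boldsymbol r^\top\mathbf K^\dagger\boldsymbol r=\boldsymbol r^\top\boldsymbol z$, it is positive for small $\epsilon$ by (7). □

To apply the proposition, we need a nearly extremal matrix in (L1) that is in general position.

**Lemma C.1.** *For every $\theta'<\theta(G)$, there are a connected component $G'$ of $G$ containing an edge, a number $k>\theta'$, and a matrix $\mathbf W$ supported on $G'$ with the following properties.*

- *$\lambda_{\max}(\mathbf W)=k-1$ is simple and has a unit eigenvector $\boldsymbol u$ with positive entries.*
- *$\lambda_{\min}(\mathbf W)=-1$ is simple and has an eigenvector $\boldsymbol w$ with no zero entry.*

*Proof.* Take a maximizer in (L1), and restrict it to a component $G'$ on which its largest eigenvalue is attained. This does not decrease the expression in (L1). Hence the nonzero matrices supported on $G'$ for which that expression exceeds $\theta'$ form a nonempty open set.

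We claim that any nonempty open set of nonzero matrices supported on $G'$ has a nonempty open subset on which $\lambda_{\max}$ is simple and its eigenvector has no zero entry. Apply the claim to $\mathbf W$ and then to $-\mathbf W$. The lemma follows after rescaling and conjugating by a diagonal sign matrix.

*Simplicity.* The function $\lambda_{\max}$ is convex in the edge weights, so it is differentiable at some $\mathbf W$ in the open set. Every unit top eigenvector $\boldsymbol u$ gives a subgradient with entries $2u_au_b$, indexed by the edges $ab$. These products are therefore independent of $\boldsymbol u$. If the top eigenspace had dimension at least two, then for each edge $ab$ we could choose $\boldsymbol u$ with $u_a=0$. All the products would vanish, giving $\lambda_{\max}(\mathbf W)=0$. This is impossible for a nonzero symmetric matrix of trace zero. So $\lambda_{\max}$ is simple on a nonempty open subset.

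*Support.* In that subset, choose $\mathbf W$ whose top eigenvector $\boldsymbol u$ has support $U$ of maximal size. By continuity and maximality, the top eigenvectors of all nearby matrices have support exactly $U$.

Suppose $U$ omits a vertex. By connectivity, there is an edge $ab$ with $a\in U$ and $b\notin U$. Change its weight slightly. The quadratic form on vectors supported in $U$ is unchanged, and $\pm\boldsymbol u$ are its only unit maximizers. Hence $\boldsymbol u$ is still a top eigenvector. However, $(\mathbf W\boldsymbol u)_b$ has changed from zero to a nonzero value, while $u_b=0$. This contradiction proves the claim. □

### C.2 Proof of Theorem 4.2

**Statement:** Rounding is injective for all models supported on $G$ and all $\alpha>0$ exactly when $\theta(G)\leqslant6$.

*Proof.* Sufficiency is Theorem 3.2. Suppose $\theta(G)>6$, and take $G',\mathbf W,\boldsymbol u,\boldsymbol w$ from Lemma C.1 with $k>6$. On $G'$, set
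$$m_i=|w_i|/\sqrt{u_i},\qquad\mathbf M=\operatorname{diag}(\boldsymbol m),\qquad\mathbf J=-3\mathbf M\mathbf W\mathbf M ,$$
and first take $\alpha=0$.

The Hessian at $\boldsymbol m$ is $\mathbf K=3\mathbf M(\mathbf I+\mathbf W)\mathbf M\succeq\mathbf 0$. Its kernel is spanned by $\boldsymbol v=\mathbf M^{-1}\boldsymbol w$. Since $v_i^2=u_i$, we have $\boldsymbol r=\mathbf M\boldsymbol u$. The vector $\boldsymbol z=\mathbf M^{-1}\boldsymbol u/(3k)$ satisfies $\mathbf K\boldsymbol z=\boldsymbol r$, and
$$18\,\boldsymbol r^\top\boldsymbol z=\frac6k<1=\sum_iv_i^4 .$$
Proposition 4.1 gives a field with two nondegenerate local minimizers in the positive orthant. By the implicit function theorem, both persist for small $\alpha>0$. Give the spins outside $G'$ zero coupling and zero field, and place them at $\sqrt\alpha$. □

### C.3 Proof of Theorem 4.3

**Statement:** For $0<\eta<\eta_*(G)$, injectivity fails at $\alpha=\eta\alpha_0$ for some zero-field model of type $G$.

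*Proof.* Apply Lemma C.1 with $k$ close enough to $\theta(G)$ that $\eta(k-1)<(k-6)/6$. For $\mu<1$ close to one, we can then choose $\alpha>0$ with
$$\eta\mu(k-1)<\alpha<\frac{\mu(k-1)-5}6. \tag{10}$$

*Step 1: a model with a field.* Let $N$ be large. Replace each vertex $a$ of $G'$ by a class of $n_a=2\lceil Nu_a^2\rceil$ spins. Define matrices $\mathbf E$ and $\mathbf F$ whose $a$-th columns are supported on class $a$. In $\mathbf E$, the entries on that class all equal $n_a^{-1/2}$. In $\mathbf F$, half equal $n_a^{-1/2}$ and half equal $-n_a^{-1/2}$. Together, the columns of $\mathbf E$ and $\mathbf F$ are orthonormal. Put
$$\mathbf J=-\mu\,\mathbf E\mathbf W\mathbf E^\top+\frac1{k-1}\,\mathbf F\mathbf W\mathbf F^\top .$$
This matrix has zero diagonal and is of type $G$. Moreover, by (10),
$$\alpha_0=\max\Big\{\mu(k-1),\frac1{k-1}\Big\}=\mu(k-1)<\frac\alpha\eta .$$

Let every coordinate of $\boldsymbol m$ equal $m=\sqrt{(1+\alpha)/3}$. The Hessian at $\boldsymbol m$ is $\mathbf K=\mathbf I-\mathbf J$. It acts as $\mathbf I+\mu\mathbf W\succ\mathbf 0$ on the range of $\mathbf E$, as $\mathbf I-\mathbf W/(k-1)\succeq\mathbf 0$ on the range of $\mathbf F$, and as the identity on the orthogonal complement of both. So $\mathbf K\succeq\mathbf 0$, with kernel spanned by $\boldsymbol v=\mathbf F\boldsymbol u$.

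Set $q_a=u_a^2/\sqrt{n_a}$. Then $\boldsymbol v^2=\mathbf E\boldsymbol q$, so $\boldsymbol r=m\mathbf E\boldsymbol q$ and $\sum_iv_i^4=\|\boldsymbol q\|^2$. The vector $\boldsymbol z=m\mathbf E(\mathbf I+\mu\mathbf W)^{-1}\boldsymbol q$ solves $\mathbf K\boldsymbol z=\boldsymbol r$. As $N\to\infty$, we have $\boldsymbol q/\|\boldsymbol q\|\to\boldsymbol u$, and hence
$$\frac{18\,\boldsymbol r^\top\boldsymbol z}{\sum_iv_i^4}\longrightarrow\frac{6(1+\alpha)}{1+\mu(k-1)}<1$$
by (10). Fix a large $N$. Proposition 4.1 yields a field $\boldsymbol h$ and two nondegenerate local minimizers $\boldsymbol x^\pm$ in the positive orthant.

*Step 2: removing the field.* Delete the field, and attach $L$ new leaf spins to each spin $i$, each with coupling $h_i/(L\sqrt\alpha)$. Every vertex of $G'$ has a neighbour, so the enlarged model is still of type $G$. If the leaves of spin $i$ share an amplitude $b_i$, the stationarity equations are
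$$x_i^3-(\mathbf A\boldsymbol x)_i-\frac{h_ib_i}{\sqrt\alpha}=0,\qquad b_i^3-\alpha b_i-\frac1L\cdot\frac{h_ix_i}{\sqrt\alpha}=0 .$$
Regard $1/L$ as a parameter. At $1/L=0$, the points $(\boldsymbol x^\pm,\sqrt\alpha\,\mathbf 1)$ are solutions. The Jacobian there is block triangular, with invertible diagonal blocks $\nabla^2\mathcal H(\boldsymbol x^\pm)$ and $2\alpha\mathbf I$. The implicit function theorem gives two distinct positive solutions for large $L$, converging to these points.

The matrix of leaf couplings has spectral norm $\max_i|h_i|/\sqrt{L\alpha}$, which tends to zero. Apart from these couplings, the full Hessian is block diagonal. One block tends to $\nabla^2\mathcal H(\boldsymbol x^\pm)\succ\mathbf 0$, and the leaf entries $3b_i^2-\alpha$ tend to $2\alpha$. Thus both solutions are nondegenerate local minimizers for large $L$. The same norm bound shows that $\alpha_0<\alpha/\eta$ still holds.

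*Step 3: matching $\eta$ exactly.* Add two further spins, coupled only to each other with weight $g=\alpha/\eta$. The model remains of type $G$, and now $\alpha_0=\alpha/\eta$. The new pair has the critical point $\sqrt{\alpha+g}\,(1,1)$, with Hessian eigenvalues $2\alpha+2g$ and $2\alpha+4g$. Appending it to the two minimizers from Step 2 completes the construction. □
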